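# When to Preprocess over a Channel with Memory? Undecidability and the Limits of Age Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Age of information (AoI) measures the staleness of the status held by a destination. A device that can shorten an update by preprocessing it must decide when the extra computation pays. For independent packet losses, Wang et al. showed that an optimal policy uses the action with the shorter expected duration beyond an AoI threshold. We study how far this extends when the losses follow a known finite-state Markov channel, observed through one ACK/NACK per update, and the AoI is uncapped. First, for one fixed device with a small or zero energy weight, it is undecidable whether preprocessing lowers the optimal cost at all. Second, on two-state channels, the optimal fraction of preprocessed updates during a long outage can be any number in $[0,1]$. When it is irrational, no finite-memory policy is optimal. Both results concern exact optimality and hold arbitrarily close to the memoryless channel on which the two expected durations coincide. Third, on three-state channels with zero energy weight and growing preprocessing time, policies given by any fixed number of AoI thresholds lose an unbounded factor to a policy that is periodic in the AoI.

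## I. Introduction

Monitoring applications in the Internet of Things (IoT) depend on fresh information. Freshness is commonly measured by the age of information (AoI), which is the age of the newest sample available at the destination [1].

A device with a processor can compress a sample before sending it. This takes time, but leaves fewer packets that must survive the channel. Wang et al. [2] asked whether such preprocessing reduces the AoI, and how it should be scheduled. They considered independent packet losses and a cost combining AoI and energy. They gave a policy iteration algorithm and a threshold rule: at large ages, use the action that needs less expected time per delivery. Since fading is usually correlated in time, it is natural to ask whether the algorithm and the rule have counterparts for Markov channels.

Several results suggest that they might. An AoI threshold is optimal for choosing between two rates under independent errors [3]. It is also optimal for choosing between a slow reliable link and a Gilbert–Elliott link whose previous state is known [4]. For single-packet updates on a hidden on/off channel, transmission is governed by a threshold in the belief [5]. These models do not have two updating actions of different lengths sharing one hidden channel.

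Negative results are known for more general problems. Madani, Hanks and Condon [6] proved that partially observable Markov decision processes (POMDPs) are undecidable, using probabilistic automata [7], [8]. In their reduction the actions drive the hidden state and the rewards are designed freely. Here the channel ignores the device, and the actions and cost are fixed. Aperiodic optimal schedules occur in Kalman filtering with costly observations [9], through piecewise monotone maps of the kind studied in [10]. Our two-state example uses that mechanism.

We keep the actions, feedback and cost of [2], remove its cap on the AoI, and let the channel be a finite-state Markov chain. A raw update has two packets and a preprocessed update has one. Our contributions are as follows.

- We prove that no algorithm decides whether preprocessing lowers the optimal cost (Theorem 1). The preprocessing time is five minislots and the energy weight is small or zero. The probability that a packet succeeds, given the entire past, stays arbitrarily close to $1/3$.
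- For the same device and any energy weight, we construct two-state channels on which the optimal policy preprocesses any prescribed fraction of its attempts during a long outage (Theorem 2). For irrational fractions, every finite-memory policy is strictly suboptimal.
- For zero energy weight and preprocessing time $2M-1$, we construct a three-state channel on which every policy given by $k$ AoI thresholds loses a factor of order at least $\log^{(k)}M$ (Theorem 3). Here $\log^{(k)}$ is the $k$-fold iterated logarithm.

The first two constructions lie near the success probability $1/3$, at which the two expected durations agree. Away from that tie, the rule of [2] survives weak modulation by any chain with positive transition probabilities (Corollary 1).

Section II describes the model. Section III formulates the problem and proves undecidability. Section IV treats channels with two and three states, and Section V concludes.

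## II. System Model

Time is divided into minislots $n=0,1,\dots$. In each *time step* the device takes one of three actions. Each updating action uses a fresh sample.

| Action $a$ | Duration $L(a)$ | Energy $C(a)$ |
|---|---|---|
| $\mathsf I$: stay idle | $1$ | $0$ |
| $\mathsf D$: send two packets directly | $2$ | $2C_u$ |
| $\mathsf P$: preprocess, then send one packet | $T_p+1$ | $T_pC_p+C_u$ |

Here $T_p\ge1$ and $C_u,C_p\ge0$. This is the device of [2] with $T_u=2$ and $T_u'=1$.

A *channel* consists of a stationary, irreducible, aperiodic Markov chain $(Z_n)$ on a finite set and a function $d$ from states to $[0,1]$. Given the chain, the packet outcomes $X_n\in\{0,1\}$ are independent with means $d(Z_n)$. The actions do not affect the channel. A constant $d$ gives the model of [2].

Action $\mathsf D$ started in minislot $n$ delivers its update if and only if $X_n=X_{n+1}=1$. Action $\mathsf P$ does so if and only if $X_{n+T_p}=1$. A step without a delivery, including an idle step, is said to *fail*. The device knows the channel law, but observes only whether each step fails. A policy may use all past observations and private randomness.

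Let $\delta_n$ be the AoI in minislot $n$, with $\delta_0=2$. It grows by one per minislot and is reset to $L(a)$ when action $a$ delivers. If $s_t$ is the AoI at the start of step $t$ and $A_t$ indicates a delivery in that step, then
$$s_{t+1}=s_t+L(a_t)-s_tA_t. \tag{1}$$
In particular, $s_t\ge2$.

## III. Limits of Optimal Update Algorithms

### A. SMDP Formulation

The problem is a partially observed semi-Markov decision process (SMDP). With energy weight $\omega\ge0$, a step costs
$$R(s,a)=L(a)s+\tfrac12L(a)(L(a)-1)+\omega C(a).$$
Let $n_t$ be the minislot in which step $t$ starts. Define
$$J(\pi)=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t:\,n_t<N}R(s_t,a_t),\qquad J^*=\inf_\pi J(\pi).$$
Throughout, $c$ denotes a positive constant that may change from line to line. We compare policies through the following standard lemma.

**Lemma 1.** Let $\mathcal F_t$ be the information of the device at step $t$, and let $V_t$ be $\mathcal F_t$-measurable with $0\le V_t\le cs_t$. For a real number $g$, put
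$$\Gamma_t=\mathbb E\big[R(s_t,a_t)-gL(a_t)+V_{t+1}-V_t\mid\mathcal F_t,a_t\big],\qquad \bar\Gamma_N=\frac1N\,\mathbb E\sum_{t:\,n_t<N}\Gamma_t .$$
Then $g+\liminf_N\bar\Gamma_N\le J(\pi)\le g+\limsup_N\bar\Gamma_N$.

*Proof:* See Appendix A. ∎

The *belief* $b$ is the conditional law of the channel state at the start of a step. It lies in the convex hull $\mathcal B$ of the rows of the transition matrix. Let $p_a(b)$ be the delivery probability of action $a$, with $p_{\mathsf I}=0$. Let $b_a^+$ and $b_a^-$ be the beliefs after a delivery and after a failure.

The minimum expected time $\tau(b)$ until the next delivery satisfies
$$\tau(b)=\min_a\tau_a(b),\qquad \tau_a(b)=L(a)+(1-p_a(b))\,\tau(b_a^-). \tag{2}$$

**Lemma 2.** Suppose that all transition probabilities are positive and $0<d<1$. There is a function $V\ge0$ on $\{2,3,\dots\}\times\mathcal B$, continuous in $b$, such that $V(s,b)-s\tau(b)$ is bounded and
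$$V(s,b)=\min_aQ(s,b,a), \tag{3}$$
where
$$Q(s,b,a)=R(s,a)-J^*L(a)+p_a(b)V(L(a),b_a^+)+(1-p_a(b))V(s+L(a),b_a^-).$$
The delivery term is omitted for $a=\mathsf I$. Every policy that attains the minimum in (3) is optimal.

*Proof:* See Appendix B. ∎

Substituting $V=s\tau+O(1)$ into (3) shows that every minimizing action satisfies
$$\tau_a(b)-\tau(b)\le c/s. \tag{4}$$
This gives a region in which the rule of [2] remains valid.

**Corollary 1.** Fix $p\in(0,1)$ with $2/p^2\ne(T_p+1)/p$. Let $a_f=\mathsf D$ if the first quantity is smaller, and $a_f=\mathsf P$ otherwise. There is $\varepsilon>0$ such that, on every channel with positive transition probabilities and $|d-p|\le\varepsilon$, the only minimizer in (3) at all sufficiently large ages is $a_f$.

*Proof:* For $d\equiv p$, we have $\tau=\min\{2/p^2,(T_p+1)/p\}$, and $\tau_a-\tau=L(a)-p_a\tau>0$ for $a\ne a_f$. For $|d-p|\le\varepsilon$, each conditional delivery probability lies between its memoryless values at $p\pm\varepsilon$. Hence so does $\tau(b)$. For small $\varepsilon$ the two gaps therefore stay bounded away from zero, and (4) applies. ∎

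### B. Channel Construction and Undecidability

A probabilistic automaton has finitely many states, an initial state, a set of accepting states, and one stochastic matrix per input letter. Write $\operatorname{acc}(w)$ for the probability that it accepts the word $w$. We use the following theorem of Condon and Lipton [7]; see [8, Theorems 1 and 7] for a full proof.

**Lemma 3 (Condon–Lipton).** Among probabilistic automata with alphabet $\{0,1\}$ and rational matrices, no algorithm distinguishes those with $\operatorname{acc}(w)\ge3/4$ for some $w$ from those with $\operatorname{acc}(w)\le1/2$ for all $w$.

The device cannot feed letters to the channel, so we let the channel read its own packet outcomes as input. We then make the verdict of the automaton visible to $\mathsf P$ and invisible to $\mathsf D$.

Let $T_p=5$ and $p=1/3$. Fix a rational $r\in(1,2)$ and an integer $K\ge1$, and put
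$$v_-=p/r,\qquad v_+=pr,\qquad \eta=p-v_-.$$
The channel has an internal state $Y_n=(v_n,U_n)$, where $v_n\in\{v_-,v_+\}$. Given the past, $X_n=1$ with probability $v_n$. We set $Z_n=(Y_n,X_n)$ and $d(Z_n)=X_n$.

*1) The control state $U_n$.* The control runs successive *trials*. A trial groups the minislots, from its start, into pairs. A pair has value $1$ if both outcomes are $1$, and value $0$ otherwise. Two consecutive pairs form a *block*. The *codeword* of a binary word $w$ consists of

- the block $11$, followed by
- one block for each letter of $w$, namely $01$ for the letter $0$ and $10$ for the letter $1$, followed by
- $K$ blocks $00$.

The trial feeds the letters it reads to a fresh copy of the automaton, using independent coins. After each block, if the blocks read so far are not a prefix of a codeword, the trial aborts and a new one starts in the next minislot.

Suppose a codeword is completed in minislot $n-1$. Put $\xi=1$ if the automaton accepts and $\xi=-1$ otherwise. The control then counts down,
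$$U_n=(\xi,4),\quad U_{n+1}=(\xi,3),\quad\dots,\quad U_{n+4}=(\xi,0),$$
and a new trial starts in minislot $n+5$. This requires finitely many control states. Define $\sigma_n=\xi$ if $U_n=(\xi,4)$, and $\sigma_n=0$ otherwise.

*2) The success probability $v_n$.* If $X_n=1$, then $v_{n+1}=p^2/v_n$. If $X_n=0$, then $v_{n+1}$ is drawn from $\{v_-,v_+\}$, using an independent coin, with mean
$$\begin{cases}p+\eta\xi,&\text{if }U_n=(\xi,0),\\[2pt] p(1-p)/(1-v_n),&\text{otherwise.}\end{cases} \tag{5}$$
We retain only the states reachable from the start of a trial with $v=v_-$.

**Lemma 4.** This construction defines a channel with rational parameters, and
$$\Pr(X_n=X_{n+1}=1\mid Y_n)=\tfrac19,\qquad \Pr(X_{n+5}=1\mid Y_n)=\tfrac13+\tfrac23\eta\sigma_n. \tag{6}$$
The stationary probability $\pi_0$ that a trial starts in a given minislot is at least $1/333$.

*Proof:* See Appendix C. ∎

**Theorem 1.** Let $T_p=5$. Fix $\varepsilon>0$ and $\omega,C_u,C_p\ge0$ with $\omega C_u\le3/2$, and put $J_{\mathsf D}=37/2+\omega C_u$. Consider channels with rational parameters and the following properties.

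A) $|\Pr(X_n=1\mid X_m,\ m<n)-1/3|\le\varepsilon$ almost surely.

B) Always taking $\mathsf D$ has cost $J_{\mathsf D}$, and no policy that never preprocesses does better.

No algorithm decides, given such a channel, whether $J^*=J_{\mathsf D}$ or $J^*<J_{\mathsf D}$.

*Proof:* See Appendix D. ∎

Thus no extension of the algorithm in [2] can determine, for all Markov channels, whether the zero-wait no-computation baseline is optimal.

*Remark 1:* By (6), a device that never preprocesses sees exactly the feedback law of a memoryless channel. The gain from preprocessing, when there is one, may be very small, so Theorem 1 does not exclude approximation algorithms.

## IV. Special Case Study: Channels with Two or Three States

The channels of Theorem 1 have many states. We now show that the threshold structure already fails on very small channels.

### A. Case 1: Two States

Let $T_p=5$. Let $Z_n\in\{-1,1\}$ change sign with probability $1/14$ per minislot, so that $\mathbb E[Z_{n+1}\mid Z_n]=\lambda Z_n$ with $\lambda=6/7$. Set
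$$d(z)=p(1+\varepsilon z),\qquad p=\frac{1+\varepsilon^2u}{3},\qquad u\in[\tfrac18,\tfrac14]. \tag{7}$$
Since $p>1/3$, the rule of [2] applied to the mean success probability would select $\mathsf D$ at all large ages.

Represent the belief by $x=\mathbb E[Z_{n_t}\mid\mathcal F_t]/\varepsilon$, and let $f_a(x)$ be its value after action $a$ fails. Bayes' rule gives $f_{\mathsf I}(x)=\lambda x$ and
$$
\begin{aligned}
p_{\mathsf D}(x)&=p^2\big(1+\varepsilon^2((1+\lambda)x+\lambda)\big),&
f_{\mathsf D}(x)&=\frac{\lambda^2x-p^2\lambda(\lambda x+1+\lambda+\varepsilon^2x)}{1-p_{\mathsf D}(x)},\\
p_{\mathsf P}(x)&=p(1+\varepsilon^2\lambda^5x),&
f_{\mathsf P}(x)&=\frac{\lambda^6x-p\lambda(\lambda^5x+1)}{1-p_{\mathsf P}(x)}.
\end{aligned} \tag{8}
$$
Put $G=\tau_{\mathsf P}-\tau_{\mathsf D}$.

**Lemma 5.** There is $\varepsilon_0>0$ such that the following hold for all $0<\varepsilon<\varepsilon_0$ and $u\in[1/8,1/4]$.

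A) We have $0<d\le1/2$, and $|f_a(x)|\le0.95\max\{1,|x|\}$ for all actions and beliefs.

B) On $[-1,1]$, the maps $f_{\mathsf D}$ and $f_{\mathsf P}$ have derivatives in $(0,3/4]$ and fixed points $y_{\mathsf D}<y_{\mathsf P}$, and $f_{\mathsf D}\circ f_{\mathsf P}<f_{\mathsf P}\circ f_{\mathsf D}$.

C) On $[-1,1]$, we have $\tau_{\mathsf I}-\tau\ge1/2$, and $G$ is strictly increasing in $x$ and continuous in $(u,x)$.

D) $G(y_{\mathsf P})<0$ for $u=1/8$, and $G(y_{\mathsf D})>0$ for $u=1/4$.

*Proof:* See Appendix E. ∎

Direct transmission is thus preferred when the belief is high, but its failures drive the belief down. Preprocessing leaves the channel time to recover. The device may therefore alternate between them forever.

Both maps preserve $\mathcal K=[y_{\mathsf D},y_{\mathsf P}]$. An *exact orbit* is a sequence $x_{t+1}=f_{a_t}(x_t)$ in $\mathcal K$ with $a_t\in\{\mathsf D,\mathsf P\}$, where $a_t=\mathsf D$ only if $G(x_t)\ge0$, and $a_t=\mathsf P$ only if $G(x_t)\le0$.

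**Lemma 6.** Fix $0<\varepsilon<\varepsilon_0$. For each $u$ there are $\rho(u)\in[0,1]$ and $c(u)<\infty$ such that the number of actions $\mathsf P$ in any $m$ steps of an exact orbit is within $c(u)$ of $m\rho(u)$. Moreover, $\rho(1/8)=1$ and $\rho(1/4)=0$.

*Proof:* See Appendix F. ∎

A policy has *finite memory* if it is a time-invariant, possibly randomized, finite-state machine whose only input is the feedback. This includes every policy whose action is an eventually periodic function of the AoI.

**Theorem 2.** Let $T_p=5$ and $\omega,C_u,C_p\ge0$, and consider the channels (7) with a fixed $0<\varepsilon<\varepsilon_0$. The function $\rho$ is continuous and takes every value in $[0,1]$. Furthermore:

A) From any state, along an infinite run of failures, every sequence of minimizers of (3) has finitely many idle steps, and its fraction of actions $\mathsf P$ converges to $\rho(u)$.

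B) If $0<\rho(u)<1$, every policy that takes one fixed action whenever the AoI exceeds some fixed level has $J(\pi)>J^*$.

C) If $\rho(u)$ is irrational, every finite-memory policy has $J(\pi)>J^*$.

*Proof:* See Appendix G. ∎

### B. Case 2: Three States

Theorem 2 does not bound the size of the loss. With a third state, the loss of threshold policies can be arbitrarily large.

Let $\omega=0$ and $T_p=2M-1$, where $M$ is a large integer. The channel has the states *on*, *off* and *weak*, with $d=1$, $0$ and $M^{-2}$, respectively. Its transitions between distinct states are
$$\Pr(\text{on}\to\text{off})=\tfrac12,\qquad \Pr(\text{off}\to\text{on})=M^{-3},\qquad \Pr(\text{off}\to\text{weak})=\Pr(\text{weak}\to\text{off})=M^{-5}.$$
The chain is reversible, with stationary law proportional to $(2M^{-3},1,1)$.

We call $\{\text{on},\text{off}\}$ and $\{\text{weak}\}$ the two *regimes*. The first offers rare short bursts, which preprocessing tends to miss. In the second, two consecutive packets rarely both succeed.

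**Lemma 7.** Let $\pi_{\rm per}$ take $\mathsf P$ when the AoI is a multiple of $4M$, and $\mathsf D$ otherwise. Then $J(\pi_{\rm per})=O(M^3)$.

*Proof:* See Appendix H. ∎

A *$k$-threshold policy* partitions the ages into at most $k+1$ intervals and assigns one action to each.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every $k\ge0$ and all $M$ sufficiently large in terms of $k$, every $k$-threshold policy for this device and channel, with $\omega=0$, satisfies
$$J(\pi)\ge c\,(\log^{(k)}M)\,J(\pi_{\rm per}).$$

*Proof:* See Appendix I. ∎

*Remark 2:* The thresholds may be tuned to the channel. The policy $\pi_{\rm per}$ also uses only the AoI, so the loss is caused by the limited number of thresholds.

## V. Conclusion

We have established three limits on extending the preprocessing rule of [2] to channels with memory. Near the tie between the expected durations, two channel states can rule out every finite-memory policy, and general finite-state channels make the usefulness of preprocessing undecidable. With three states and growing preprocessing time, no fixed number of AoI thresholds gives a constant-factor guarantee. We have not determined whether two states suffice for the last conclusion.

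## Appendix

### A. Proof of Lemma 1

Let $t(N)$ be the first step with $n_t\ge N$. Telescoping gives
$$\mathbb E\sum_{t<t(N)}R(s_t,a_t)=gN+N\bar\Gamma_N-\mathbb EV_{t(N)}+O(1).$$
The upper bound follows from $V_{t(N)}\ge0$.

For the lower bound, we may assume $J(\pi)<\infty$. Then $\sum_{n<N}\mathbb E\delta_n=O(N)$, so $\mathbb E\delta_{N-1}$ is bounded along a subsequence. Since $V_{t(N)}\le c(\delta_{N-1}+T_p+1)$, dividing by $N$ along that subsequence proves the claim.

### B. Proof of Lemma 2

We use the vanishing-discount method with the concavity argument familiar from average-cost POMDPs [11]. With nonnegative costs and finitely many actions, the Bellman equation holds and its minimizers are optimal [12].

Let $V_\beta(s,b)=\inf_\pi\mathbb E\sum_t\beta^{n_t}R(s_t,a_t)$, for $b$ in the whole simplex. This function is nondecreasing in $s$. It is concave in $b$, being an infimum of linear functions. Let $m_\beta$ and $M_\beta$ be the minimum and maximum of $V_\beta(2,\cdot)$ on $\mathcal B$, which is a compact subset of the relative interior of the simplex.

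Action $\mathsf D$ succeeds with conditional probability at least $(\min d)^2$. Using it forever gives $(1-\beta)m_\beta\le c$. Using it until the first delivery gives $V_\beta(s,b)\le cs+M_\beta$. The belief lies in $\mathcal B$ after one step, so for every $b$,
$$V_\beta(s,b)\ge\beta^{T_p+1}m_\beta\ge m_\beta-c.$$

Let $\kappa\in(0,1)$ be a lower bound on the transition probabilities. For any $b,b'\in\mathcal B$, we can write $b=\kappa b'+(1-\kappa)b''$ with $b''$ in the simplex. Take $b$ to be the minimizer and $b'$ the maximizer. Concavity gives
$$m_\beta\ge\kappa M_\beta+(1-\kappa)(m_\beta-c),$$
so $M_\beta-m_\beta$ is bounded uniformly in $\beta$.

Thus $V_\beta-m_\beta$ lies in $[-c,cs]$ on the simplex and is nonnegative on $\mathcal B$. For each $s$, these bounded concave functions are uniformly Lipschitz on $\mathcal B$. Along a sequence $\beta\to1$ they converge, for every $s$, to a function $V$, and $(1-\beta)m_\beta$ converges to some $g$. The discounted Bellman equation converges to (3), with $g$ in place of $J^*$. Lemma 1 shows that $g=J^*$ and that the minimizers are optimal.

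Next, follow a minimizer of (2) until the first delivery, at time $T$. Its conditional expected remaining time is uniformly bounded, so $T$ has a uniformly geometric tail. Iterating $V\le Q$ gives
$$V(s,b)\le s\,\mathbb ET+c=s\tau(b)+c.$$

Conversely, let $s\ge g$. Follow a minimizer of (3) until a delivery occurs or $j$ steps have passed, and call the elapsed time $T_j$. Since $V\ge0$, we obtain $V(s,b)\ge(s-g)\mathbb ET_j$. Letting $j\to\infty$ gives $V(s,b)\ge(s-g)\tau(b)$. For $s<g$ this inequality follows from $V\ge0$. As $\tau$ is bounded, so is $V-s\tau$.

### C. Proof of Lemma 4

We have $p\pm\eta\in[v_-,v_+]$. Since $v_-<1/3<v_+<2/3$,
$$v_-(1-v_-)<p(1-p)<v_+(1-v_+).$$
The increasing map $v\mapsto p(1-p)/(1-v)$ therefore sends $[v_-,v_+]$ into its interior. Hence (5) defines rational transition probabilities.

Every finite string of outcomes has positive probability from every internal state, so the start of a trial can always be reached. Four zero outcomes then abort that trial, and with positive probability the next trial starts with $v=v_-$. This proves irreducibility on the retained states and gives a return time of $4$. A completed trial with its countdown has odd length. Inserting one between two all-zero trials gives an odd return time, so the chain is aperiodic.

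The first identity in (6) is $v_n\cdot p^2/v_n=p^2$. For the second, (5) gives
$$\mathbb E[v_{m+1}\mid Y_m]=\begin{cases}p^2+(1-v_m)(p+\eta\xi),&\text{if }U_m=(\xi,0),\\ p,&\text{otherwise.}\end{cases}$$
Now $U_{n+4}=(\xi,0)$ holds exactly when $U_n=(\xi,4)$. If $\sigma_n=0$, it follows that $\mathbb E[v_{n+5}\mid Y_n]=p$. If $\sigma_n=\xi$, then $U_{n+3}=(\xi,1)$, so $\mathbb E[v_{n+4}\mid Y_n]=p$ and
$$\mathbb E[v_{n+5}\mid Y_n]=p+(1-p)\eta\xi.$$
This proves (6).

By (6), each block equals $11$ with conditional probability $1/81$. Any such block after the first block aborts the trial. The expected time between trial starts is therefore at most $4(1+81)+5=333$. Kac's return-time formula gives $\pi_0\ge1/333$.

### D. Proof of Theorem 1

Put $c_0=12+5\omega(C_p-C_u)$, which is positive. Choose $r$ with $v_+-p\le\varepsilon$, and an integer $K>14c_0/\eta$. These choices do not depend on the automaton. Given an automaton, build the channel of Section III-B. Property A) holds because $|v_n-p|\le\varepsilon$.

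Apply Lemma 1 with $V_t=18s_t$ and $g=J_{\mathsf D}$. Writing $L=L(a_t)$ and using (1),
$$R(s_t,a_t)-gL+V_{t+1}-V_t=s_t(L-18A_t)+\tfrac12L(L-2)+\omega(C(a_t)-LC_u).$$
At a step starting in minislot $n$, the information and action of the device are functions of $(X_m)_{m<n}$ and private randomness. The Markov property and (6) therefore give
$$\Gamma_t=\begin{cases}s_t-\frac12-\omega C_u,&a_t=\mathsf I,\\ 0,&a_t=\mathsf D,\\ c_0-12\eta s_t\,\mathbb E[\sigma_{n_t}\mid\mathcal F_t,a_t],&a_t=\mathsf P.\end{cases} \tag{9}$$
The first line is nonnegative because $s_t\ge2$. This proves property B).

Let $E_{n,w}$ be the event that a trial completes the codeword of $w$ in minislot $n-1$. The coins used by the automaton in that trial affect neither this event nor the outcomes before $n$. Hence
$$\mathbb E[\sigma_n\mid E_{n,w},(X_m)_{m<n}]=2\operatorname{acc}(w)-1. \tag{10}$$
The events $E_{n,w}$ are disjoint, and $\sigma_n=0$ outside their union.

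*Suppose that $\operatorname{acc}(w)\le1/2$ for all $w$.* By (10), $\mathbb E[\sigma_n\mid(X_m)_{m<n}]\le0$. Every line of (9) is then nonnegative under every policy, so $J^*=J_{\mathsf D}$.

*Suppose that $\operatorname{acc}(w)\ge3/4$ for some $w$.* Let the codeword of $w$ occupy $\ell$ minislots. Consider a policy that works in periods of $\ell+6$ minislots. It first takes $\mathsf D$ exactly $\ell/2$ times. If the delivery indicators spell the codeword, it then takes $\mathsf P$. Otherwise it takes $\mathsf D$ three more times.

Fix a period starting in minislot $n-\ell$, and let $B$ be the event that the codeword is spelled. By (6), the indicators are independent Bernoulli$(1/9)$ variables, whatever $Y_{n-\ell}$ is. Thus $\Pr(B)>0$, and $B$ is independent of $Y_{n-\ell}$. On $B$, the AoI in minislot $n$ is a constant $s_w\ge4K$, because the codeword contains a delivery and ends with $2K$ failures.

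On $B$, we have $\sigma_n\ne0$ if and only if a trial starts in minislot $n-\ell$. Sufficiency is clear. For necessity, the blocks of a trial completed in minislot $n-1$ are aligned with those of the device, so one of the two codewords is a suffix of the other. The block $11$ occurs only at the start of a codeword, so the two are equal.

Consequently, by (10) and Lemma 4,
$$\mathbb E[\sigma_n\mathbf 1_B]=\pi_0\Pr(B)\,(2\operatorname{acc}(w)-1)\ge\Pr(B)/666.$$
By (9), the expected sum of the $\Gamma_t$ over each period is at most
$$\Pr(B)\Big(c_0-\frac{48\eta K}{666}\Big)<0.$$
Lemma 1 gives $J^*<J_{\mathsf D}$.

An algorithm as in the theorem would thus separate the two cases of Lemma 3, which is impossible.

### E. Proof of Lemma 5

At $\varepsilon=0$, the maps in (8) become
$$F_{\mathsf D}(x)=\lambda^2x-\lambda(1+\lambda)/8,\qquad F_{\mathsf P}(x)=\lambda^6x-\lambda/2.$$
They satisfy $|F_a(x)|\le0.94\max\{1,|x|\}$, as does $f_{\mathsf I}$. Uniformly for $|x|\le1/\varepsilon$, we have $f_a(x)=F_a(x)+O(\varepsilon)(1+|x|)$. Together with (7), this gives A).

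On $[-1,1]$, the maps and their derivatives converge uniformly as $\varepsilon\to0$. The limiting slopes are $\lambda^2<0.74$ and $\lambda^6$. The limiting fixed points are $y_{\mathsf D}=-3/4$ and $y_{\mathsf P}=-0.7102\ldots$, and
$$F_{\mathsf P}\circ F_{\mathsf D}-F_{\mathsf D}\circ F_{\mathsf P}=(1-\lambda^2)(1-\lambda^6)(y_{\mathsf P}-y_{\mathsf D})>0.$$
This gives B).

For C), put $r_a=(p_a-L(a)/18)/\varepsilon^2$ for $a\in\{\mathsf D,\mathsf P\}$. These are polynomials in $(\varepsilon^2,u,x)$. At $\varepsilon=0$ they equal
$$r_{\mathsf D}(x)=\frac{2u+\lambda+(1+\lambda)x}{9},\qquad r_{\mathsf P}(x)=\frac{u+\lambda^5x}{3}.$$
On continuous functions on $[-1,1]$, consider the equation
$$W=\max\{W_{\mathsf D},W_{\mathsf P}\},\qquad W_a=r_a+(1-p_a)\,(W\circ f_a). \tag{11}$$
For small $\varepsilon$, its right side is a contraction with modulus at most $0.9$ and preserves the bound $|W|\le10$. Its fixed point is continuous in $(\varepsilon,u)$, including at $\varepsilon=0$.

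Suppose that $|W|\le10$ and that all difference quotients of $W$ lie in $[0.2,0.6]$. Up to $O(\varepsilon^2)$, those of $W_{\mathsf D}$ and $W_{\mathsf P}$ lie, respectively, in
$$\tfrac{1+\lambda}9+\tfrac89\lambda^2[0.2,0.6]\subset[0.336,0.599],\qquad \tfrac{\lambda^5}3+\tfrac23\lambda^6[0.2,0.6]\subset[0.207,0.313].$$
For small $\varepsilon$, this closed class of functions is therefore invariant, and it contains the fixed point. The two ranges are disjoint, so $W_{\mathsf D}-W_{\mathsf P}$ is strictly increasing.

Put $\tilde\tau=18(1-\varepsilon^2W)$. For $a\in\{\mathsf D,\mathsf P\}$,
$$L(a)+(1-p_a)\,(\tilde\tau\circ f_a)=18(1-\varepsilon^2W_a).$$
For the idle action, $1+\tilde\tau(\lambda x)-\tilde\tau(x)\ge1-360\varepsilon^2\ge1/2$. Thus $\tilde\tau$ is a bounded nonnegative solution of (2) on the invariant interval $[-1,1]$.

Iterating (2) along any policy with finite expected delivery time gives $\tilde\tau\le\tau$. Iterating along its own minimizers gives $\tilde\tau\ge\tau$. Hence $\tau=\tilde\tau$ and $G=18\varepsilon^2(W_{\mathsf D}-W_{\mathsf P})$, which proves C).

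For D), it suffices by continuity to find the strict signs of $W_{\mathsf D}-W_{\mathsf P}$ at $\varepsilon=0$. There,
$$9r_{\mathsf D}(x)-3r_{\mathsf P}(x)=u+\lambda+(1+\lambda-\lambda^5)x=\begin{cases}u-0.1887\ldots,&x=y_{\mathsf D},\\ u-0.1332\ldots,&x=y_{\mathsf P}.\end{cases} \tag{12}$$
Also, (11) gives $W(y_{\mathsf D})\ge9r_{\mathsf D}(y_{\mathsf D})$ and $W(y_{\mathsf P})\ge3r_{\mathsf P}(y_{\mathsf P})$.

Let $u=1/8$, and suppose that $\mathsf D$ attains the maximum at $y_{\mathsf P}$. Since $F_{\mathsf D}(y_{\mathsf P})<y_{\mathsf P}$ and $W$ is increasing, we get $W(y_{\mathsf P})\le9r_{\mathsf D}(y_{\mathsf P})$. This contradicts (12).

Let $u=1/4$, and suppose that $\mathsf P$ attains the maximum at $y_{\mathsf D}$. Since $0<F_{\mathsf P}(y_{\mathsf D})-y_{\mathsf D}<0.025$, the slope bound gives $W(y_{\mathsf D})\le3r_{\mathsf P}(y_{\mathsf D})+0.03$. This also contradicts (12).

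### F. Proof of Lemma 6

If $G(y_{\mathsf D})\ge0$, an exact orbit can use $\mathsf P$ only at $y_{\mathsf D}$. It never returns there afterwards, so $\rho=0$. Similarly, $G(y_{\mathsf P})\le0$ gives $\rho=1$. By Lemma 5D, this covers the two endpoint values of $u$.

Otherwise $G$ has a unique zero $\theta\in(y_{\mathsf D},y_{\mathsf P})$. An orbit below $\theta$ moves toward $y_{\mathsf P}$, and an orbit above $\theta$ moves toward $y_{\mathsf D}$. By monotonicity and contraction, every exact orbit enters
$$H=[f_{\mathsf D}(\theta),f_{\mathsf P}(\theta)]$$
within a bounded number of steps and stays there.

We now use the classical rotation-number argument (cf. [10]). Attach to an orbit in $H$ a counter $j$ that increases at each $\mathsf D$. We claim that a step preserves the strict lexicographic order $(j,x)<(j',x')$.

If $j=j'$, either both orbits take the same action, or the lower takes $\mathsf P$ and the upper takes $\mathsf D$. The order is preserved in both cases. If $j<j'$, the counters can become equal only when the first orbit takes $\mathsf D$ and the second takes $\mathsf P$. Then
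$$f_{\mathsf D}(x)\le f_{\mathsf D}(f_{\mathsf P}(\theta))<f_{\mathsf P}(f_{\mathsf D}(\theta))\le f_{\mathsf P}(x').$$
This proves the claim.

Start any two orbits in $H$ with counters $0$ and $1$, and then exchange their roles. The claim shows that their action counts differ by at most one at all times.

Let $N_m^-$ and $N_m^+$ be the least and greatest numbers of actions $\mathsf P$ in $m$ steps in $H$. These sequences are superadditive and subadditive, respectively, and $N_m^+\le N_m^-+1$. By Fekete's lemma, $N_m^\pm/m$ have a common limit $\rho$, and $N_m^-\le m\rho\le N_m^+$.

### G. Proof of Theorem 2

Consider a run of failures under minimizers of (3). The AoI tends to infinity, and by Lemma 5A the belief enters $[-1,1]$ and stays there. By (4) and Lemma 5C, idling eventually stops. The distance from $x_t$ to $\mathcal K$ then tends to zero by Lemma 5B. Moreover, by (4), there are $e_t\to0$ such that $\mathsf D$ is used only if $G(x_t)\ge-e_t$, and $\mathsf P$ only if $G(x_t)\le e_t$.

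Fix $m$. If an action word of length $m$ occurs infinitely often in the run, a limit point of its starting beliefs yields an exact orbit with that word. By Lemma 6, every sufficiently late segment of length $m$ therefore has a fraction of actions $\mathsf P$ within $c(u)/m$ of $\rho(u)$. Letting $m\to\infty$ proves A).

The same limit argument shows that, for $u'$ close enough to $u$, every length-$m$ word of an exact orbit for $u'$ is also one for $u$. Hence $|\rho(u')-\rho(u)|\le c(u)/m$. So $\rho$ is continuous, and its endpoint values show that it is onto $[0,1]$.

Now let $\pi$ be a policy as in B) or C), with $J(\pi)<\infty$. We claim that there are a finite set $\mathcal U$ of infinite action sequences and constants $q_m>0$ with two properties.

1. No member of $\mathcal U$ satisfies the conclusion of A).
2. After each delivery, with conditional probability at least $q_m$, the next $m$ steps all fail and form a prefix of a member of $\mathcal U$.

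Every step fails with conditional probability at least $1/2$. In case B), let $\Omega$ be an integer above the given level, and take all sequences that are constant after step $\Omega$. In case C), start from each memory state and follow positive-probability transitions under failure until a memory state repeats. Repeating that cycle gives an eventually periodic sequence, whose frequency of $\mathsf P$ is rational. This proves the claim.

Apply Lemma 1 with the function $V$ of Lemma 2 and $g=J^*$, so that $\Gamma_t=Q-V\ge0$. Follow a member of $\mathcal U$ under failures from any $(s,b)\in\{2,6\}\times\mathcal B$. By A), some step has $Q-V>0$. By continuity and compactness, there are $m$ and $\gamma>0$ such that the first $m$ gaps always sum to at least $\gamma$. Each delivery is therefore followed, before the next one, by an expected total gap of at least $q_m\gamma$.

If the first $N$ minislots contain $j$ deliveries, their ages sum to at least $N^2/(2(j+1))$. Since $J(\pi)<\infty$, Jensen's inequality gives $\mathbb Ej\ge cN$ for large $N$. Thus $\liminf\bar\Gamma_N>0$, and $J(\pi)>J^*$.

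### H. Proof of Lemma 7

All constants in this and the next subsection are absolute. Put $\alpha=M^{-3}$.

Under $\pi_{\rm per}$, the AoI is even at each decision. While its steps fail, the policy cycles through one $\mathsf P$ and $M$ actions $\mathsf D$ every $4M$ minislots. From any decision in minislot $n$, this schedule completes at least $M^2/5$ actions $\mathsf P$ and $M^3/5$ actions $\mathsf D$ within $M^3$ minislots.

If $Z_n$ is weak, the channel stays weak throughout with probability at least $1/2$. Given this, some $\mathsf P$ in the schedule succeeds with probability at least $1-e^{-1/5}$.

Otherwise, $Z_{n+1}$ is off with probability at least $1/2$. Given this, consider each of those actions $\mathsf D$ that starts in a minislot $m\ge n+2$. The channel stays off through $m-1$ and is on at $m$ and $m+1$ with probability at least
$$(1-2\alpha)^{M^3}\alpha/2\ge e^{-4}\alpha/2.$$
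These events are disjoint, so their union has probability at least $c$.

Every window of $M^3+2M$ minislots thus contains a delivery with conditional probability at least $c$. Hence $\mathbb E\delta_n=O(M^3)$ uniformly in $n$.

### I. Proof of Theorem 3

Put $\gamma=\max\{1,J(\pi)/M^3\}$ and $J_0=\gamma M^3$. If $\gamma\ge M/8$, the theorem follows from Lemma 7. So assume $8J_0<M^4$.

Choose integers
$$0=t_0\le t_1\le\dots\le t_{k+1}=\lfloor M^4/4\rfloor$$
such that the action of $\pi$ is constant on each interval $[t_j,t_{j+1})$. We prove that
$$t_{j+1}\le cJ_0\exp(2t_j/M^3). \tag{13}$$
Write $t=t_{j+1}$. We may assume $t\ge8M$ and $t>t_j$, since (13) is otherwise immediate. If the action on $[t_j,t)$ is $\mathsf P$, select the regime $\{\text{on},\text{off}\}$. Otherwise select $\{\text{weak}\}$.

*Step 1: Long outages.* Suppose that a delivery has just occurred, the next step starts in minislot $n$, and $Z_n$ is in the selected regime. Consider the actions that $\pi$ would start at ages below $t$ if all of them failed. They occupy at most $M^4$ minislots. We show that they do all fail with conditional probability at least
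$$q=c\exp(-4t_j/M^3).$$

In the weak regime, the channel stays weak throughout with probability at least $1/2$. There are at most $t_j/(2M)+1$ actions $\mathsf P$ and at most $M^4/8$ actions $\mathsf D$. They all fail with probability at least
$$\tfrac12(1-M^{-2})^{t_j/(2M)+1}(1-M^{-4})^{M^4/8}\ge q.$$

In the other regime, the channel is off from minislot $n+1$ through $n+1+t_j+2M$ with probability at least
$$\tfrac12(1-2\alpha)^{t_j+2M}\ge c\exp(-4t_j/M^3).$$
This makes every action started below age $t_j$ fail. The remaining actions are of type $\mathsf P$, and there are at most $M^3/4$ of them.

Starting from off, the probability $x_m$ of being on after $m$ minislots satisfies $x_{m+1}\le x_m/2+\alpha$, so $x_m\le2\alpha$. The probability of visiting weak within $M^4$ minislots is at most $1/M$. By a union bound, the remaining actions all fail with conditional probability at least $1/2-1/M$. This proves the bound $q$.

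When all these actions fail, the AoI takes every value from $2M$ to $t-1$ before the next delivery. These values sum to at least $t^2/4$.

*Step 2: Frequency of such deliveries.* By Markov's inequality, the long-run expected fraction of minislots with $\delta_n>8J_0$ is at most $1/8$. For large $M$, the channel is in the selected regime throughout $[n-8J_0,n]$ with probability at least $0.4$.

Hence an expected fraction of at least $1/4$ of the minislots have AoI at most $8J_0$ and a most recent delivery of the kind considered in Step 1. Each delivery accounts for at most $8J_0$ such minislots. These deliveries therefore have long-run expected rate at least $1/(32J_0)$.

Combining the two steps gives
$$J_0\ge\frac{q\,t^2}{128J_0},$$
which is (13).

*Step 3: Iteration.* Take an absolute constant $C\ge5$ at least as large as the constant in (13). Put $\Lambda=C^2\gamma$ and $z_j=Ct_j/M^3$. Then $z_{j+1}\le\Lambda e^{z_j}$, so
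$$z_1+\Lambda\le2\Lambda,\qquad z_{j+1}+\Lambda\le2\Lambda e^{z_j}\le e^{z_j+\Lambda}.$$
Since $z_{k+1}\ge M$, we obtain $2C^2\gamma\ge\log^{(k)}M$. For large $M$ this forces $\gamma>1$, and therefore
$$J(\pi)\ge\frac{M^3\log^{(k)}M}{2C^2}.$$
Lemma 7 completes the proof.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] X. Wang, M. Fang, C. Xu, H. H. Yang, X. Sun, X. Chen, and T. Q. S. Quek, "When to preprocess? Keeping information fresh for computing enable Internet of Things," arXiv:2108.01919, 2021.

[3] G. Yao, A. M. Bedewy, and N. B. Shroff, "Battle between rate and error in minimizing age of information," arXiv:2012.09351, 2020.

[4] J. Pan, A. M. Bedewy, Y. Sun, and N. B. Shroff, "Age-optimal scheduling over hybrid channels," arXiv:2012.09403, 2020.

[5] G. Yao, A. M. Bedewy, and N. B. Shroff, "Age-optimal low-power status update over time-correlated fading channel," arXiv:2012.02958, 2020.

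[6] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, 2003.

[7] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," in *Proc. IEEE FOCS*, 1989.

[8] G. Rote, "Probabilistic finite automaton emptiness is undecidable," arXiv:2405.03035, 2024.

[9] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," arXiv:1703.10010, 2017.

[10] J. P. Keener, "Chaotic behavior in piecewise continuous difference equations," *Trans. Amer. Math. Soc.*, vol. 261, 1980.

[11] L. K. Platzman, "Optimal infinite-horizon undiscounted control of finite probabilistic systems," *SIAM J. Control Optim.*, vol. 18, 1980.

[12] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. II, 3rd ed. Athena Scientific, 2007.
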